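\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{defn}{Definition}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cb}{\bar c}

\title{Online learning with switching costs\\ on every sequence of feedback graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study adversarial online learning in which every change of action has a cost and the feedback is given by a directed graph, with self-loops, that may change at every round. Rangi and Franceschetti stated a lower bound of order $T^{2/3}/\log T$ for sequences in which two actions stay non-adjacent in all $T$ rounds. The minimax rate has since been found for every fixed graph. We find it for every sequence of graphs. It is governed by one efficiently computable number $\Lambda\in[0,T]$, the concealment capacity of the sequence. For any fixed number of actions and switching cost, the minimax regret is $\sqrt T+\Lambda^{2/3}$ up to a factor $O(\log^{2/3}T)$. It is $\Theta(\sqrt T)$ when $\Lambda\le T^{3/4}$, and $\Theta((\Lambda/\log T)^{2/3})$ when $\Lambda\ge T^{3/4+\varepsilon}$. Every exponent between $1/2$ and $2/3$ occurs, even when each graph taken alone has rate $\sqrt T$. One algorithm attains these rates on all sequences without knowing the graphs in advance.
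\end{abstract}

\section{Introduction}

Online learning is a repeated game between a player and an adversary. The adversary fixes a loss in $[0,1]$ for each of $K$ actions and each of $T$ rounds. The player picks one action per round and pays its loss, together with a Switching Cost (SC) $c>0$ whenever the action changes. The expected regret compares the total payment with the loss of the best fixed action.

The difficulty of the game depends on what the player sees. In the Expert setting all losses are revealed, and the regret has order $\sqrt T$ \cite{KV,GVW}. In the Multi-Armed Bandit (MAB) setting only the loss of the chosen action is revealed, and the regret has order $(T/\log T)^{2/3}$ \cite{DDKP,Gan}. The Partial Information (PI) setting lies between them: a directed graph $G_t$ specifies which losses each action reveals at round $t$. Letting $G_t$ vary models side information that comes and goes, as when a receiver on one channel can overhear another only at certain times.

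Rangi and Franceschetti \cite{RF} studied the PI setting with SC for a given sequence $G_{1:T}$. Their main theorem uses the independence sequence number $\beta(G_{1:T})$, the size of the largest set that is independent in all $T$ graphs. It states that the regret is $\Omega(c^{1/3}\beta^{1/3}T^{2/3}/\log T)$ when $\beta>1$. The factor $\beta^{1/3}$ is not valid in general \cite{AMM}. The hypothesis is also fragile, since a single complete graph in the sequence makes $\beta=1$. Cesa-Bianchi et al.\ \cite{CCC} recently settled the case of a fixed graph. With self-loops, the rate is $\sqrt T$ if the independence number $\alpha$ is $1$ and $T^{2/3}$ otherwise, up to logarithms. To our knowledge, the regret of a general sequence was only known to lie between these two rates.

\begin{table}[t]
\centering\small
\begin{tabular}{lll}
\toprule
\textbf{Scenario}&\textbf{Earlier bounds}&\textbf{This work}\\
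\midrule
Any $G_{1:T}$&$\Omega(\sqrt T)$, $O(T^{2/3})$&$\tilde\Theta(\sqrt T+\Lambda^{2/3})$\\
\quad with $\Lambda\le T^{3/4}$&$\Omega(\sqrt T)$, $O(T^{2/3})$&$\Theta(\sqrt T)$\\
\quad with $\Lambda\ge T^{3/4+\varepsilon}$&$\Omega(\sqrt T)$, $O(T^{2/3})$&$\Theta((\Lambda/\log T)^{2/3})$\\
One edge, $S$ evenly spaced reversals&$\Omega(\sqrt T)$, $O(T^{2/3})$&$\tilde\Theta(\sqrt T+S^{2/3})$\\
$\beta(G_{1:T})>1$&$\Omega(T^{2/3}/\log T)$, $O(T^{2/3})$&$\Theta((T/\log T)^{2/3})$\\
Fixed graph with $\alpha=1$&$\Omega(\sqrt T)$, $O(\sqrt T\log^2T)$&$\Theta(\sqrt T)$\\
\bottomrule
\end{tabular}
\caption{Minimax regret for fixed $K$ and $c$. The tilde hides a factor $\log^{2/3}T$.}
\label{tab}
\end{table}

\subsection{Contributions}

We replace $\beta$ by the concealment capacity $\Lambda$. It measures how much loss the adversary can assign to each of several actions while the others do not observe it, keeping their running totals within one SC of each other. The actions need not be unobserved at the same time, so $\Lambda$ can have order $T$ even if no graph has two non-adjacent actions. Theorem~\ref{thm:lower} gives a lower bound in terms of $\Lambda$ for every sequence and every $c$. It contains a corrected form of the bound in \cite{RF}.

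Theorem~\ref{thm:upper} shows that concealment is the only obstacle to the rate $\sqrt T$. It gives an algorithm with regret
\[
O\Big(\log^{4/3}(2K)\big(\sqrt{K(1+c)T}+(cK)^{1/3}\Lambda^{2/3}\big)\Big),
\]
with a further logarithmic saving in the second term. For fixed $K$, the two theorems match up to a logarithm for all $G_{1:T}$ and $c$. For fixed $K$ and $c$, they match up to constants unless $T^{3/4}<\Lambda<T^{3/4+\varepsilon}$. Table~\ref{tab} lists some consequences.

The conclusion of \cite{RF} proposes to study players who see the graphs in advance. For fixed $K$, our bounds show that seeing the whole sequence improves on seeing the current graph by at most a logarithmic factor. If $c\ge1$, it is enough to see each graph after acting. For small $c$, this delay can change the exponent of the regret (Theorem~\ref{thm:sep}).

The factor $K^{1/3}$ above cannot be reduced by a power of $K$. However, we do not determine the dependence on $K$ for each individual sequence. For a fixed graph with many actions, the bounds of \cite{CCC} are sharper in $K$ than ours.

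\subsection{Related Work}

Feedback graphs were introduced in \cite{MS}, and time-varying graphs without SC are treated in \cite{Alon}. With SC, mini-batching gives regret $O(T^{2/3})$ on every sequence \cite{ADT}. Lower bounds for classes of fixed graphs appear in \cite{FL,AMM}. Arora, Marinov and Mohri \cite{AMM} obtain regret $\tilde O(\gamma^{1/3}T^{2/3})$ on a fixed graph with domination number $\gamma$, and \cite{CCC} shows that this is tight when $\alpha>1$. The paper \cite{AMM} also constructs particular evolving graphs that force regret $\tilde\Omega(\alpha^{1/3}T^{2/3})$.

Our lower bound uses a variant of the multi-scale random walk of Dekel et al.\ \cite{DDKP}. The sharp power of the logarithm for bandits is due to Gan \cite{Gan}. As in \cite{AMM,CCC}, informative actions are made expensive, and independent noise limits what they reveal. Wan, Sun and Zhang \cite{WSZ} combined the walk with delayed losses in a different feedback model. The new step here is to reschedule losses into unobserved rounds, with the SC preventing the player from profiting from the rescheduling.

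Our algorithm follows a principle of \cite{CCC,Gan}: the loss saved by reacting to observations can pay for the variance of the estimates. We use the probing rule with which \cite{CCC} obtains regret $O(\sqrt T)$ for two actions. From \cite{Gan} we take three ideas: to leave an action with probability proportional to its loss, to rotate a block at random, and to give more weight to observations near a switch. Batch lengths proportional to probabilities appear in \cite{AMM}. The walk in \eqref{eq:walk} is the usual rule for a metrical task system \cite{BLS} with two states. Our doubling caps create a negative regret term, much as increasing learning rates do in \cite{Corral}. The main new ingredient is Lemma~\ref{lem:probe}, which pays for the variance caused by edges that change direction.

\section{Problem Formulation}

Let $K\ge2$, $T\ge1$, $c>0$ and $\cb=\max\{1,c\}$. Before the game, the adversary fixes losses $\ell_1,\dots,\ell_T\in[0,1]^K$ and directed graphs $G_1,\dots,G_T$ on $[K]$. We write $S_t(i)$ for the out-neighborhood of $i$ in $G_t$ and assume, as in \cite{RF}, that $i\in S_t(i)$. At round $t$ the player chooses $i_t$ and observes $\ell_t(j)$ for all $j\in S_t(i_t)$. The expected regret is
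\[
\E\Big[\sum_{t=1}^T\ell_t(i_t)+c\sum_{t=2}^T\one(i_t\ne i_{t-1})\Big]-\min_{k\in[K]}\sum_{t=1}^T\ell_t(k).
\]

A \emph{fully informed} player knows $G_{1:T}$ from the start. A \emph{partially informed} player sees $G_t$ just before choosing $i_t$, and an \emph{uninformed} player sees it just after. Let $R^*=R^*(G_{1:T},c)$ be the infimum over fully informed players of the supremum of the expected regret over $\ell_{1:T}$. A lower bound on $R^*$ applies to all three kinds of player.

The letters $b$ and $C$ denote positive universal constants that may change from line to line. We have not optimized them. Logarithms are natural unless a base is shown, and $x_+=\max\{x,0\}$.

\section{Lower Bound in the PI Setting with SC}

We first define the quantity that replaces $\beta$.

\begin{defn}
Let $I\subseteq[K]$ with $|I|\ge2$. An action $i\in I$ is \emph{concealed} at round $t$ if $i\notin S_t(j)$ for all $j\in I\setminus\{i\}$. A \emph{schedule} for $I$ is an array $A_t(i)$, $0\le t\le T$, $i\in I$, such that $A_0(i)=0$ and, for all $t\ge1$ and $i,j\in I$,
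\[
0\le A_t(i)-A_{t-1}(i)\le\one(i\text{ is concealed at round }t),\qquad |A_t(i)-A_t(j)|\le c .
\]
\end{defn}

\begin{defn}
Let $\Lambda(I)$ be the maximum of $\min_{i\in I}A_T(i)$ over all schedules for $I$. The \emph{concealment capacity} is $\Lambda=\max_I\Lambda(I)$.
\end{defn}

A schedule for $I$ restricts to a schedule for any pair in $I$. Hence $\Lambda$ is attained by a pair, and it can be computed by $\binom K2$ linear programs. To account for actions outside $I$, put
\[
\Delta(I)=\max_{a\notin I}\Big|I\cap\bigcup_{t\le T}S_t(a)\Big|\le|I|,\qquad \Delta([K])=0 .
\]

\begin{theorem}\label{thm:lower}
For all $K$, $T$, $c$ and $G_{1:T}$, the following hold.\\
$(i)$ $R^*\ge b\min\{T,\sqrt{\cb T}\}$.\\
$(ii)$ For every $I\subseteq[K]$ with $|I|\ge2$,
\[
R^*\ge b\min\Bigg\{\Lambda(I),\ \bigg(\frac{c\,|I|\,\Lambda(I)^2}{\Delta(I)+\log^2(2+\Lambda(I)/c)}\bigg)^{1/3}\Bigg\}.
\]
\end{theorem}

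Part $(i)$ is the standard bound for the Expert setting. Part $(ii)$ uses Algorithm~\ref{alg:adv}. The adversary draws a hard bandit instance with $n$ rows. Each action in $I$ pays its column of that instance in instalments, and only at rounds in which it is concealed. No action gets more than one row ahead of another, so a switch allows the player to skip at most two rows. The losses are scaled so that this saves at most $c/2$.

\begin{algorithm}[t]
\caption{Adversary for a set $I$ with $\Lambda(I)\ge c$}\label{alg:adv}
\begin{algorithmic}
\State Take an optimal schedule $A$. Let $n$ be the largest power of two with $cn\le\Lambda(I)$.
\State Set $h=1+\log_2n$, $\sigma=\frac1{16}$ and $\epsilon=\min\big\{\frac14,\frac1{27}\big(\frac{|I|}{n(h^2+\Delta(I))}\big)^{1/3}\big\}$.
\State Draw $\chi\in I$ uniformly at random.
\State Draw independent standard Gaussians $g_D$, one for each dyadic interval $D\subseteq[n]$, and $\xi_{u,i}$ for $u\in[n]$, $i\in I$.
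\State Set $W_u=\sigma h^{-1/2}\sum_{D\ni u}g_D$ and $F_u(i)=\frac12+W_u+\sigma\xi_{u,i}-\epsilon\one(i=\chi)$.
\State Let $f_u(i)$ be $F_u(i)$ clipped to $[0,1]$.
\State Set $\tau_t(i)=\min\{A_t(i)/c,n\}$. Let $\omega_{t,u}(i)$ be the length of $(\tau_{t-1}(i),\tau_t(i)]\cap(u-1,u]$.
\State Output $\ell_t(i)=\frac c4\sum_u\omega_{t,u}(i)f_u(i)$ for $i\in I$, and $\ell_t(a)=1$ for $a\notin I$.
\end{algorithmic}
\end{algorithm}

If $I$ is independent in every graph, then $A_t(i)=t$ is a schedule and $\Lambda(I)=T$. For fixed $c$ and $|I|=\beta\le T$, we obtain
\[
R^*=\Omega\Big(\beta^{1/3}T^{2/3}\big/(\Delta(I)+\log^2T)^{1/3}\Big).
\]
This proves the bound stated in \cite{RF} when $\Delta(I)\le\log^3T$, and improves it by a factor $\log^{1/3}T$ when $\Delta(I)\le\log^2T$. Some correction such as $\Delta(I)$ is necessary, because a star has $\beta=K-1$ and regret $\tilde O(T^{2/3})$ \cite{AMM}. The main gain, however, is that Theorem~\ref{thm:lower} also applies when $\beta=1$.

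\section{Algorithm in the PI Setting with SC}

We first build a procedure that compares two actions, and then combine the comparisons by exponential weights.

\paragraph{Watching a pair.}
Fix an ordered pair $(i,j)$ of distinct actions. Let $z_0=0$ and
\begin{equation}\label{eq:walk}
z_t=\operatorname{clip}_{[-c,c]}\big(z_{t-1}+\one(i\notin S_t(j))-\one(j\notin S_t(i))\big).
\end{equation}
Let $s^\circ_0=i$. Set $s^\circ_t=i$ if $z_t=c$, $s^\circ_t=j$ if $z_t=-c$, and $s^\circ_t=s^\circ_{t-1}$ otherwise. The \emph{watcher} at round $t$ is $s_t=s^\circ_t$ for a partially informed player and $s_t=s^\circ_{t-1}$ for an uninformed one, with $s_0=i$. Round $t$ is \emph{missed} if $\{i,j\}\not\subseteq S_t(s_t)$. The \emph{charge} of a round, and of a set $J$ of rounds, is
\[
m_t=\one(t\text{ is missed})+c\,\one(s_t\ne s_{t-1})\le2\cb,\qquad m(J)=\sum_{t\in J}m_t .
\]
These quantities depend only on the graphs. The player knows $s_t$ before round $t$ and $m_t$ after it. Put $\Lambda'=\Lambda$ for a partially informed player, and $\Lambda'=\Lambda/\min\{1,c\}$ for an uninformed one.

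\begin{lemma}\label{lem:watch}
We have $m([T])\le6\Lambda'+3\cb$. Moreover, $m(J)\le c+2|J|$ for every interval $J$.
\end{lemma}

Playing the watcher throughout could cost order $\Lambda$ in switches, which is too much. We use it mainly to divide the loss difference between the two actions. Define
\[
d_t=\ell_t(j)-\ell_t(i),\quad x_t=d_t\one(s_t=i,\ t\text{ is not missed}),\quad y_t=x_t-\ell_t(i)\one(t\text{ is missed}).
\]
Playing $i$ reveals $x_t$ and $y_t$, and playing $j$ reveals $d_t-y_t$. All these numbers lie in $[-1,1]$. For a set $J$ of rounds, let $D(J)$, $X(J)$ and $Y(J)$ be the sums of $d_t$, $x_t$ and $y_t$ over $J$. Let $\bar L(J)=\frac12\sum_{t\in J}(\ell_t(i)+\ell_t(j))$.

\paragraph{Paying for the variance.}
An estimate of $D$ made with few switches has a second moment that involves $D^2$ and $X^2$. The next two procedures save a corresponding amount of loss. The \emph{cost on $J$} of a procedure is its loss on $J$, plus $c$ for every switch between rounds $t-1$ and $t$ that both lie in $J$. Both procedures play only $i$ and $j$, and neither needs to know when $J$ ends.

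\begin{lemma}\label{lem:shift}
For every integer $n\ge1$ there is a procedure \textsc{Shift}$(n)$ whose expected cost on any $J$ with $|J|\le n$ is at most
\[
\bar L(J)-\frac{D(J)^2}{8n}+2\cb .
\]
\end{lemma}

\begin{lemma}\label{lem:probe}
For every integer $n\ge\cb$ there is a procedure \textsc{Probe}$(n)$ whose expected cost on any $J$ with $|J|\le n$ is at most
\[
\bar L(J)-\frac{X(J)^2}{128n}+\frac{5m(J)^2}n+150\cb .
\]
\end{lemma}

It is essential that the charge enters Lemma~\ref{lem:probe} as $m(J)^2/n$ and not as $m(J)$. Algorithm~\ref{alg:duel} mixes the two procedures with a measurement of $D$. Let $\delta=2^{-24}$, $N_0=2^{24}+1$ and $\phi(z)=e^z-1-z\ge0$.

\begin{algorithm}[t]
\caption{\textsc{Duel} of $(i,j)$ on $J$, with odd parameter $N=2N'+1$}\label{alg:duel}
\begin{algorithmic}
\State Set $\lambda=\delta/|J|$, $H=\sum_{h=1}^{N'}1/h$ and $n=\lceil\cb+c/(\cb\lambda N^2)\rceil$.
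\State Set $\mu=H\sqrt{\cb n}$ and $\zeta=2^{19}\lambda Nn$.
\State Divide $J$ online into \emph{cells}: close a cell once it has $n$ rounds or charge at least $\mu$.
\State Choose one of the following four modes for the whole of $J$.
\State (a) With probability $\zeta$, run \textsc{Shift}$(n)$ on each cell.
\State (b) With probability $\zeta/H^2$, run \textsc{Probe}$(n)$ on each cell.
\State (c) With probability $\frac12-\zeta-\zeta/H^2$, run \textsc{Shift}$(|J|)$ on $J$.
\State (d) With probability $\frac12$, form groups of $N$ consecutive cells, completing the last with empty cells. In each group, independently, index the cells in order by $v\in\mathbb Z_N$ and draw $U\in\mathbb Z_N$ uniformly. Play $i$ on cells $U-N',\dots,U-1$, play $j$ on cells $U+1,\dots,U+N'$, and let a fair coin decide cell $U$. With $D_v,Y_v$ the sums over cell $v$, compute
\[
Z=\frac NH\sum_{h=1}^{N'}\frac{Y_{U-h}+(D_{U+h}-Y_{U+h})}h .
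\]
\State Return $\hat D=2\sum_{\text{groups}}Z$ in mode (d), and $\hat D=0$ otherwise.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:duel}
Let $N\ge N_0$ be odd, and let $J$ be a union of at most two intervals with $|J|\ge\cb N$. Then \textsc{Duel} is well defined, $\E\hat D=D(J)$, and
\[
\E[\text{cost on }J]+\frac2\lambda\E\phi(\lambda\hat D)\le\bar L(J)+C\bigg(\cb N+\frac{m(J)}{\log N}\sqrt{\frac c{|J|}}\bigg).
\]
\end{lemma}

\paragraph{Combining the duels.}
Algorithm~\ref{alg:main} gives each action an arc of every block, on which it duels a common random partner. Different pairs may accumulate their charges at different times. The caps $\bar p_i$ ensure that the regret depends on the largest total charge of a pair, and not on the sum over all pairs.

\begin{algorithm}[t]
\caption{Capped exponential weights, with parameters $N$ and $B$}\label{alg:main}
\begin{algorithmic}
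\State Set $n_0=\lceil\cb N\rceil$, $\kappa=\log(2K)$, and $p_i=\bar p_i=1/K$ for all $i$.
\For{each block of $B$ rounds}
\State Round the numbers $n_0+p_i(B-Kn_0)$ up or down to integers $n_i$ with sum $B$.
\State View the block as a cycle and draw a uniform offset.
\State Starting from the offset, cut it into arcs $J_1,\dots,J_K$ of lengths $n_1,\dots,n_K$.
\State Independently draw $j\sim p$. Play $j$ on $J_j$ and set $\hat D_j=0$.
\State For each $i\ne j$, run the \textsc{Duel} of $(i,j)$ on $J_i$ and receive $\hat D_i$.
\State Multiply each $p_i$ by $\exp(\delta\hat D_i/n_i)$ and normalize $p$.
\While{$p_i>\bar p_i$ for some $i$}
\State Double $\bar p_i$, halve $p_i$, and normalize $p$.
\EndWhile
\State If $\sum_i\bar p_i>6\kappa$, reset $p_i=\bar p_i=1/K$ for all $i$.
\EndFor
\end{algorithmic}
\end{algorithm}

The player tunes $N$ and $B$ by restarting Algorithm~\ref{alg:main} as the observed charges grow. Appendix~\ref{app:upper} gives the tuning and proves the following guarantee.

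\begin{theorem}\label{thm:upper}
There is a partially informed player, knowing only $K$, $T$ and $c$ in advance, whose expected regret on every $G_{1:T}$ and $\ell_{1:T}$ is at most
\[
C\log^{4/3}(2K)\bigg(\sqrt{K\cb T}+\frac{(cK)^{1/3}\Lambda^{2/3}}{\log^{2/3}(2+\rho)}\bigg),\qquad\text{where }\rho=\frac{(cK)^{1/3}\Lambda^{2/3}}{\sqrt{K\cb T}} .
\]
An uninformed player attains the same bound with $\Lambda/\min\{1,c\}$ in place of $\Lambda$.
\end{theorem}

\begin{corollary}\label{cor:rate}
$(i)$ Let $R_0=\min\{T,\sqrt{\cb T}+c^{1/3}\Lambda^{2/3}\}$. For all $K$, $T$, $c$ and $G_{1:T}$,
\[
\frac{b\,R_0}{\log^{2/3}(2+T/c)}\le R^*\le C\sqrt K\log^{4/3}(2K)\,R_0 .
\]
$(ii)$ Fix $K$, $c$ and $\varepsilon>0$. Uniformly over $T\ge2$ and $G_{1:T}$,
\[
R^*=\Theta(\sqrt T)\ \text{ if }\Lambda\le T^{3/4},\qquad R^*=\Theta\big((\Lambda/\log T)^{2/3}\big)\ \text{ if }\Lambda\ge T^{3/4+\varepsilon}.
\]
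One uninformed player attains both rates.
\end{corollary}

\section{Performance on Specific Sequences}

We now evaluate the bounds on several families of sequences.

\paragraph{Fixed and undirected graphs.}
For a fixed graph, $\Lambda=T$ if $\alpha>1$. If $\alpha=1$, one member of each pair is never concealed, so $\Lambda=0$. This recovers the dichotomy of \cite{CCC} for graphs with self-loops, with the exact order in $T$. For a sequence of undirected graphs, the two members of a pair are concealed in the same rounds. Then $\Lambda$ is the largest number of rounds in which one pair is non-adjacent.

\paragraph{Easy graphs can form a hard sequence.}
Let $G^{[i]}$ be the complete directed graph with the edges from the other actions to $i$ removed. It has $\alpha=\gamma=1$, and by itself it has rate $\sqrt T$. Cycle through $G^{[1]},\dots,G^{[K]}$, holding each for $L$ rounds, where $KL$ divides $T$. This sequence has $\beta=1$.

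Advancing each action by $\min\{c,L\}$ during each of its runs gives a schedule for $[K]$. Conversely, in any schedule only action $i$ advances during a run of $G^{[i]}$, and it advances by at most $\min\{2c,L\}$. Hence
\[
\min\{c,L\}\frac T{KL}\le\Lambda([K])\le\Lambda\le2\min\{c,L\}\frac T{KL}.
\]
For $K=2$ and $c=1$, the sequence is a single edge whose direction alternates over $S=T/L$ runs, and $R^*=\tilde\Theta(\sqrt T+S^{2/3})$. Thus $T^{3/4}$ reversals do not affect the order of the regret, while a reversal at every round is as hard as bandit feedback. In particular, $R^*$ depends on the order of the graphs and not only on how often each occurs.

For general $K$, part $(ii)$ of Theorem~\ref{thm:lower} with $I=[K]$ gives $R^*\ge b(cK)^{1/3}(\Lambda/\log(2+\Lambda/c))^{2/3}$ whenever $\Lambda\ge cK$. So the factor $K^{1/3}$ in Theorem~\ref{thm:upper} cannot be replaced by a function of the independence or domination numbers.

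\paragraph{Seeing the graph before acting.}
When switches are cheap, the two kinds of player in Theorem~\ref{thm:upper} have different rates.

\begin{theorem}\label{thm:sep}
Let $K=2$ and $c=T^{-1/6}$, and suppose that every $G_t$ is $G^{[1]}$ or $G^{[2]}$. A partially informed player can guarantee regret $O(\sqrt T)$. Every uninformed player has regret $\Omega(T^{11/18}/\log^{2/3}T)$ for some such sequence and some losses.
\end{theorem}

\section{Conclusion}

For a fixed number of actions, the concealment capacity determines the regret of every sequence of feedback graphs with SC up to a logarithmic factor. For fixed $c$ it does so up to constants, except when $\Lambda$ is just above $T^{3/4}$.

Two gaps remain. In that window our bounds differ by a factor of at most $O(\log^{2/3}T)$. For growing $K$ they can differ by about $\sqrt K$ on a given sequence. Closing the second gap would require a parameter that combines concealment with the domination number.

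\appendix

\section{Proof of Theorem \ref{thm:lower}}

We use random losses, so by averaging it suffices to consider a deterministic player.

\paragraph{Part $(i)$.}
Let $L=\min\{T,\lfloor\cb\rfloor\}$. Form $r=\lfloor T/L\rfloor\ge T/(2L)$ blocks of length $L$, and put zero losses on the remaining rounds. In each block a fair coin selects action $1$ or $2$. That action has loss $0$ throughout the block, and all others have loss $1$.

With probability at least $1/2$, the first action played in a block has loss $1$. The player then pays at least $\min\{L,1+c\}=L$ within the block. So the expected total cost is at least $rL/2$. A sum of $r$ independent signs has mean absolute value at least $\sqrt{r/3}$, by H\"older's inequality and its fourth moment. The best action therefore has expected loss at most $rL/2-(L/2)\sqrt{r/3}$. The regret is at least $b\sqrt{LT}$, which proves $(i)$.

\paragraph{Part $(ii)$.}
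Part $(i)$ gives $R^*\ge b\min\{c,T\}$, which covers the case $\Lambda(I)<c$. Otherwise use Algorithm~\ref{alg:adv}, and write $k=|I|$ and $\Delta=\Delta(I)$. Since $cn\ge\Lambda(I)/2$ and $h\le C\log(2+\Lambda(I)/c)$, it suffices to show that $R^*\ge bc\epsilon n$. If $\epsilon n<1$, then $c\epsilon n\le\min\{c,T\}$ and $(i)$ applies again. So assume $\epsilon n\ge1$.

For $i\in I$ we have $\sum_u\omega_{t,u}(i)\le1/c$, so $\ell_t(i)\in[0,1/4]$. We also have $\sum_t\omega_{t,u}(i)=1$, so the total loss of $i$ is $\frac c4\sum_uf_u(i)$.

\emph{Step 1: rows and their windows.}
Say that entry $(u,i)$ is \emph{paid} at round $t$ if $\omega_{t,u}(i)>0$. In that case $i$ is concealed at $t$. The entries of row $u$ are paid only within the window $J_u=[t_u^-,t_u^+]$, where
\[
t_u^-=\min\{t:\max_i\tau_t(i)>u-1\},\qquad t_u^+=\min\{t:\min_i\tau_t(i)\ge u\}.
\]
Both endpoints are nondecreasing in $u$. If $t,t+1\in J_u$, then
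\[
\min_i\tau_t(i)<u<\max_i\tau_t(i)+1\le\min_i\tau_t(i)+2 .
\]
Thus each switch lies inside at most two windows.

Let $S$ be the number of switches, let $T_{\rm out}$ be the number of rounds played outside $I$, and put $Q=S+T_{\rm out}/c$. Call row $u$ \emph{mixed} if the action changes within $J_u$. Otherwise call it \emph{clean} if that action is in $I$, and \emph{outside} if it is not. There are at most $2S$ mixed rows. Fix $i_0\in I$. The number of outside rows is
\[
\sum_{u\text{ outside}}\sum_t\omega_{t,u}(i_0)\le\sum_{t:\,i_t\notin I}\sum_u\omega_{t,u}(i_0)\le T_{\rm out}/c .
\]
So at most $2Q$ rows are not clean.

Let $a_u$ be the action played at round $t_u^-$ if it lies in $I$, and let $a_u=i_0$ otherwise. The total cost of the player is at least
\begin{equation}\label{eq:cost}
\frac c4\sum_{u\text{ clean}}f_u(a_u)+T_{\rm out}+cS\ \ge\ \frac c4\Big(\sum_{u=1}^nf_u(a_u)+2Q\Big).
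\end{equation}

\emph{Step 2: reduction to identifying $\chi$.}
The action $a_u$ is determined by the rows before $u$. Hence the variables $\xi_{u,i}$, $i\in I$, are independent of $(a_u,\chi,W)$, and
\[
\E[f_u(a_u)-f_u(\chi)]=\E[\one(a_u\ne\chi)\psi(W_u)].
\]
Here $\psi(w)\in[0,\epsilon]$ is the expected difference between the clipped values of $\frac12+w+\sigma\xi$ and $\frac12+w+\sigma\xi-\epsilon$, for a standard Gaussian $\xi$. The variable $W_u+\sigma\xi$ has variance $2\sigma^2$. By Chebyshev's inequality, it lies in $[-\frac14,\frac14]$ with probability at least $7/8$. So $\E\psi(W_u)\ge7\epsilon/8$. With $N_i=|\{u:a_u=i\}|$, inequality \eqref{eq:cost} shows that the expected regret is at least
\[
\frac c4\,\E\Big[\frac78\epsilon n-\epsilon N_\chi+2Q\Big].
\]

Define a truncated player. It follows the original one until the next action would raise the running value of $Q$ above $\epsilon n$, and plays $i_0$ from then on. Mark its quantities with a tilde. Then $\tilde Q\le\epsilon n+1$ always. If $Q\le\epsilon n$ the two players agree, and otherwise $\epsilon N_\chi-2Q<0$. In both cases $\epsilon N_\chi-2Q\le\epsilon\tilde N_\chi$. The expected regret of the original player is therefore at least
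\begin{equation}\label{eq:ident}
\frac{c\epsilon}4\Big(\frac78n-\E\tilde N_\chi\Big).
\end{equation}

\emph{Step 3: the information of the truncated player.}
In this step all notions refer to the truncated player. Call $(u,i)$ \emph{exposed} if it is paid at a round $t$ with $i\in S_t(i_t)$. By concealment, this requires $i_t=i$ or $i_t\notin I$. The \emph{transcript} lists the exposed entries with their unclipped values $F_u(i)$, in order of first exposure, with ties broken in a fixed way. It determines all observations and actions. The next index in the list, or the end of the list, is determined by the earlier values.

Let $\PP_i$ be the law of the transcript given $\chi=i$. Let $\PP_0$ be its law when the term $\epsilon\one(i=\chi)$ is omitted. For a fixed set $O$ of entries, let $\mathcal K_i(O)$ be the relative entropy between the two corresponding Gaussian laws of $(F_u(j))_{(u,j)\in O}$. These laws have the same nonsingular covariance. So the conditional relative entropy of one entry given others depends only on the indices, and not on the values. Applying the chain rule to the transcript, and then to each fixed list of indices, gives
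\[
\mathrm{KL}(\PP_0\|\PP_i)=\E_0\,\mathcal K_i(O),
\]
where $O$ is now the set of exposed entries.

Fix a realization. Suppose that shifting the standard Gaussian vector $(g,\xi)$ by a vector $\theta_i$ lowers the entries of $O$ in column $i$ by $\epsilon$ and leaves the other entries of $O$ unchanged. Then $\mathcal K_i(O)\le\|\theta_i\|^2/2$ by data processing. We construct such a shift in two parts.

First consider the clean rows with $a_u=i$. In these rows only $(u,i)$ is exposed. The endpoints of the windows are monotone, so the rows whose windows lie in one maximal run of action $i$ form an interval. Write each such interval as a disjoint union of at most $2h$ dyadic intervals $D$, and shift each of these $g_D$ by $-\epsilon\sqrt h/\sigma$. Over all $i$, there are at most $\tilde Q+1$ runs. The other clean rows expose nothing in column $i$ and need no shift.

Second, shift $\xi_{u,i}$ by $-\epsilon/\sigma$ for every exposed entry $(u,i)$ in a row that is not clean. Each action played in $J_u$ exposes at most $\Delta+1$ entries of row $u$. A window with $s\ge1$ switches contains at most $2s$ distinct actions, and each switch lies in at most two windows. So the rows that are not clean contain at most $(\Delta+1)(4\tilde S+\tilde T_{\rm out}/c)\le4(\Delta+1)\tilde Q$ exposed entries in total.

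Since $\tilde Q+1\le3\epsilon n$, we obtain
\[
\sum_{i\in I}\mathrm{KL}(\PP_0\|\PP_i)\le\frac{\epsilon^2}{2\sigma^2}\big(2h^2+4(\Delta+1)\big)\,3\epsilon n\le2304\,\epsilon^3n(h^2+\Delta)\le\frac k8 .
\]
By the inequalities of Pinsker and Jensen, the average over $i$ of the total variation distance between $\PP_0$ and $\PP_i$ is at most $1/4$. As $\sum_i\tilde N_i=n$, it follows that $\E\tilde N_\chi\le n/k+n/4\le3n/4$. By \eqref{eq:ident}, the expected regret is at least $c\epsilon n/32$.\qed

\section{Proof of Lemma \ref{lem:watch}}

Let $T_0$ be the number of rounds in which $i$ and $j$ are non-adjacent, and let $V=\sum_t|z_t-z_{t-1}|$. We build a schedule for $\{i,j\}$. In a non-adjacent round, advance both actions by $1$; the walk $z$ does not move. In any other round, advance $i$ by $(z_t-z_{t-1})_+$ and $j$ by $(z_{t-1}-z_t)_+$. Only concealed actions advance, and $A_t(i)-A_t(j)=z_t\in[-c,c]$. The two final values sum to $2T_0+V$, so
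\[
2T_0+V\le2\Lambda+c .
\]

The walk travels a distance at least $c$ before the first change of $s^\circ$, and at least $2c$ between consecutive changes. So $s^\circ$ changes at most $V/c$ times.

Suppose that $s^\circ_t=i$, $j\notin S_t(i)$ and $i\in S_t(j)$. Then $z_t>-c$, so no clipping occurred and $z_t=z_{t-1}-1$. The case $s^\circ_t=j$ is symmetric. Hence $s^\circ$ misses at most $T_0+V$ rounds, and its total charge is at most $T_0+2V$. Delaying it by one round adds at most one missed round per change, giving total charge at most $T_0+2V+V/c$. In both cases the charge is at most $6\Lambda'+3\cb$.

Finally, the steps of $z$ have size at most $1$, so changes of the watcher are at least $2c$ rounds apart. An interval $J$ therefore has $m(J)\le|J|+c(1+|J|/(2c))\le c+2|J|$.\qed

\section{Proof of Lemma \ref{lem:shift}}

\textsc{Shift}$(n)$ starts from $i$ or $j$ with equal probability. After incurring a loss $\ell$, it moves to the other action with probability $\ell/n$. Its expected SC is at most $c$.

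Number the rounds of $J$ as $1,\dots,r$. Put $u_t=\PP(i_t=i)-\PP(i_t=j)$ and $w_t=\ell_t(i)+\ell_t(j)\in[0,2]$, where $u_{r+1}$ describes the state after the last round. Then $u_1=0$, $|u_{t+1}-u_t|\le2/n$, and
\[
n(u_{t+1}-u_t)=(1-u_t)\ell_t(j)-(1+u_t)\ell_t(i)=d_t-u_tw_t .
\]
Let $\mathcal E=\frac n2u_{r+1}^2+\sum_tu_t^2w_t$. Multiplying the identity by $u_t$ and summing gives
\[
\sum_tu_td_t=\mathcal E-\frac n2\sum_t(u_{t+1}-u_t)^2\ge\mathcal E-2 .
\]
Summing the identity itself gives $D(J)=nu_{r+1}+\sum_tu_tw_t$. By Cauchy--Schwarz,
\[
D(J)^2\le\Big(2n+\sum_tw_t\Big)\mathcal E\le4n\mathcal E .
\]
The expected loss is $\bar L(J)-\frac12\sum_tu_td_t$, which is therefore at most $\bar L(J)-D(J)^2/(8n)+1$.\qed

\section{Proof of Lemma \ref{lem:probe}}

\paragraph{The probing rule.}
Consider gains $g_1,\dots,g_r\le1$ and independent coins, one per round, that show heads with probability $q$. A probe starts at any round whose coin shows heads, unless a probe is already running. It is stopped after the first round at which the sum of its gains is negative. Let $\Gamma\ge0$ be the total gain of the probe that is never stopped, or $0$ if there is none. Let $F\ge0$ be the largest suffix sum of the gains, including the empty suffix. We claim that
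\begin{equation}\label{eq:probing}
\E\Gamma\ge F-1/q,\qquad\text{and}\qquad\E\Gamma\ge qF^2/8\quad\text{if }qF\le1 .
\end{equation}
The rule and the first bound are essentially those of \cite{CCC}. We prove both bounds.

For $0<v\le F$, let $t(v)$ be the last index whose suffix sum is at least $v$. All later suffix sums are less than $v$. So all partial sums starting at $t(v)$ are positive, and the suffix sum at $t(v)$ is less than $v+1$. In particular, the indices $t(F),t(F-1),\dots$ are distinct.

If the coin at $t(v)$ shows heads, a probe is running in that round, and its earlier gains have a nonnegative sum. This probe is never stopped, and $\Gamma\ge v$. Thus $\Gamma$ stochastically dominates $(F-\Xi)_+$, where $\Xi$ is the number of tails before the first head in a sequence of such coins. Now \eqref{eq:probing} follows from $\E\Xi\le1/q$ and, when $qF\le1$, from $\PP(\Xi\le F/2)\ge1-e^{-qF/2}\ge qF/4$.

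\paragraph{The procedure.}
\textsc{Probe}$(n)$ uses one of the two strategies below, chosen by a fair coin. Write $X=X(J)$, $m=m(J)$ and $L(a)=\sum_{t\in J}\ell_t(a)$. Let $X^-$ and $X^+$ be the smallest and largest partial sums of $(x_t)_{t\in J}$, including the empty sum.

\emph{First strategy.}
Use the probing rule with $q=1/n$ and $g_t=x_t-m_t\in[-3\cb,1]$. Play $s_t$ during probes and $j$ otherwise. The gains are observed during probes, because $x_t=0$ unless $s_t=i$.

In a round of a probe, $\ell_t(s_t)-\ell_t(j)\le-x_t+\one(t\text{ is missed})$. A switch inside a probe is a change of the watcher. Hence the cost of a probe exceeds the loss of $j$ on the same rounds by at most $2c-\sum g_t$, where $2c$ covers entering and leaving. A stopped probe has $\sum g_t\ge-3\cb$, and the expected number of probes is at most $1$. Also $(X-X^--m)_+\le F\le n$. By \eqref{eq:probing}, the expected cost is at most
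\begin{equation}\label{eq:first}
L(j)-\frac{(X-X^--m)_+^2}{8n}+5\cb\ \le\ L(j)-\frac{(X-X^-)^2}{16n}+\frac{m^2}{8n}+5\cb .
\end{equation}

\emph{Second strategy.}
Draw $\theta$ uniformly from $[-n,n]$. Play $i$ until $\theta$ lies between the smallest and largest partial sums of $x_t$ seen so far. If $\theta\notin[X^-,X^+]$, this never happens and the cost is $L(i)$. Otherwise the partial sum $X'$ at that moment satisfies $|X'-\theta|\le1$. On the remaining rounds, use the probing rule with $q=(\cb n)^{-1/2}$ and $g_t=x_t$. Play $i$ during probes, and otherwise play the member of $\{i,j\}$ different from $s_t$.

In a remaining round outside the probes, the loss exceeds $\ell_t(i)$ by $d_t\one(s_t=i)\le x_t+\one(t\text{ is missed})$. A switch between two such rounds is a change of the watcher. A stopped probe has gain at least $-1$. So, if there are $N_p$ probes, the cost is at most
\[
L(i)+(X-X'-\Gamma+N_p)+m+c+2cN_p .
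\]
Given $\theta$, we have $\E N_p\le qn$ and, by \eqref{eq:probing}, $\E\Gamma\ge(X-X')_+-1/q$. Since $\cb\le\sqrt{\cb n}$, the expected cost given $\theta\in[X^-,X^+]$ is at most $L(i)-(\theta-X)_++y$, where $y=m+6\sqrt{\cb n}$. Put $\varrho=X^+-X^-\ge|X|$. Averaging over $\theta$ bounds the expected cost by
\begin{equation}\label{eq:second}
L(i)-\frac{(X^+-X)^2}{4n}+\frac{\varrho y}{2n}.
\end{equation}

We have $(X-X^-)^2+(X^+-X)^2\ge\varrho^2/2$ and
\[
\varrho y/2\le\varrho^2/64+4y^2\le\varrho^2/64+8m^2+288\cb n .
\]
So the sum of \eqref{eq:first} and \eqref{eq:second} is at most $2\bar L(J)-\varrho^2/(64n)+9m^2/n+293\cb$. Dividing by two proves the lemma.\qed

\section{Proof of Lemma \ref{lem:duel}}

From $|J|\ge\cb N$ and $N\ge1/\delta$ we get
\begin{equation}\label{eq:small}
\lambda Nn\le2\lambda N\cb+1/N\le3\delta .
\end{equation}
Thus $\zeta\le1/8$. Since $H\ge\frac12\log N\ge1$, mode (c) has probability at least $1/4$, and the procedure is well defined.

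The cells depend only on $J$ and the graphs. Each has at most $n$ rounds and charge at most $\mu+2\cb\le3\mu$. The number $\nu$ of nonempty cells satisfies
\begin{equation}\label{eq:cells}
\nu\le1+|J|/n+m(J)/\mu .
\end{equation}
Write $D=D(J)$, and let $D_v,X_v,Y_v$ be the sums over cell $v$.

\emph{Step 1: the measurement.}
Condition on mode (d). Each round is played with $i$ with probability $1/2$. Each group causes at most three switches, including one at its start. So the expected cost is at most $\bar L(J)+3c(1+\nu/N)$.

In a given group, $Z$ uses only observed quantities, $|Z|\le2Nn$, and $\E Z=\sum_{v\in\mathbb Z_N}D_v$. As mode (d) has probability $1/2$, the estimate $\hat D$ is unbiased. Split
\[
Z=\frac NH\sum_{h=1}^{N'}\frac{D_{U+h}}h+\frac NH\sum_{h=1}^{N'}\frac{Y_{U-h}-Y_{U+h}}h .
\]
By Jensen's inequality, the first term has second moment at most $N\sum_vD_v^2$.

The second sum is a convolution on $\mathbb Z_N$. Its Fourier multipliers have modulus $2|\sum_{h\le N'}\sin(h\vartheta)/h|\le2(1+\pi)<9$. Indeed, for $0<\vartheta\le\pi$, the terms with $h\le1/\vartheta$ contribute at most $1$ to the sum. By summation by parts, the others contribute at most $\vartheta/\sin(\vartheta/2)\le\pi$. Parseval's identity now bounds the second moment of the second term by $81NH^{-2}\sum_vY_v^2$.

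Let $V=\sum_{\text{groups}}\E Z^2$. From now on, sums over $v$ run over all nonempty cells. We have shown that $V\le162N\sum_v(D_v^2+Y_v^2/H^2)$. Using $|Y_v|\le|X_v|+3\mu$, we get
\begin{equation}\label{eq:V}
V\le324N\sum_v\big(D_v^2+X_v^2/H^2+9\cb n\big).
\end{equation}
Both $|D_v|$ and $|Y_v|$ are at most the length of the cell, so also $V\le324Nn|J|$. By \eqref{eq:small}, this gives $\lambda^2V\le972\delta^2\le1/8$.

\emph{Step 2: the exponential moment.}
We use $e^z\le1+z+z^2$ for $|z|\le1$. The groups are independent and $|2\lambda Z|\le12\delta\le1$. Hence
\[
\E[e^{\lambda\hat D}\mid\text{mode (d)}]\le e^z,\qquad z=2\lambda D+4\lambda^2V .
\]
Here $|z|\le1$ and $z^2\le8\lambda^2D^2+4\lambda^2V$. Since $\hat D=0$ in the other modes,
\begin{equation}\label{eq:mgf}
\frac2\lambda\E\phi(\lambda\hat D)\le\frac1\lambda\big(e^z-1-2\lambda D\big)\le8\lambda(D^2+V).
\end{equation}

\emph{Step 3: cancellation.}
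Apply Lemmas~\ref{lem:shift} and~\ref{lem:probe} to modes (a), (b) and (c), adding $c$ per cell for switches between cells in (a) and (b). In mode (b), the charge term of a cell is at most $45\mu^2/n=45H^2\cb$. Together with Step 1, this gives
\begin{align*}
\E[\text{cost on }J]\le{}&\bar L(J)-\frac{D^2}{32|J|}-\frac\zeta{128n}\sum_v\Big(D_v^2+\frac{X_v^2}{H^2}\Big)\\
&+C\Big(\cb+\frac{c\nu}N+\zeta\cb\nu\Big).
\end{align*}
We have $1/(32|J|)\ge8\lambda$ and $\zeta/(128n)=4096\lambda N\ge8\cdot324\lambda N$. So the negative terms cancel the terms in $D^2$, $D_v^2$ and $X_v^2$ from \eqref{eq:V} and \eqref{eq:mgf}. The choice of $n$ gives $c/N\le\lambda N\cb n$. Therefore
\[
\E[\text{cost on }J]+\frac2\lambda\E\phi(\lambda\hat D)\le\bar L(J)+C(\cb+\lambda N\cb n\,\nu).
\]
By \eqref{eq:small}, \eqref{eq:cells} and $\cb n\le2\cb^2+c/(\lambda N^2)$,
\[
\lambda N\cb n\,\nu\le\cb+\delta N\cb+\frac{m(J)}H\big(2\lambda N\cb+\sqrt{c\lambda}\big).
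\]
Lemma~\ref{lem:watch} gives $m(J)\le2c+2|J|\le4|J|$, so $\lambda N\cb\,m(J)\le4\delta N\cb$. Finally, $\lambda\le1/|J|$ and $H\ge\frac12\log N$, which completes the proof.\qed

\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Let $P=\sqrt{K\cb T}$. If $K\cb>T$, a constant action has regret at most $T\le P$. So assume $K\cb\le T$, which gives $K\cb\le P$.

\paragraph{A known bound on the charges.}
Consider an interval of at most $T$ rounds on which every ordered pair has total charge at most $M$. For odd $N\ge N_0$, run Algorithm~\ref{alg:main} with
\[
B=\Big\lceil4NP+C_1(cK\kappa)^{1/3}(M/\log N)^{2/3}\Big\rceil,
\]
where $C_1$ is a sufficiently large universal constant. We claim that the expected regret on the interval, against any action $k$, is at most $C\kappa B$.

For the analysis, complete the last block with rounds that have zero losses, complete graphs and unchanged watchers. These rounds have no charge and can only increase the cost.

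Put $\eta=\delta/B$. Consider one block, and condition on the past. Let $L\in[0,B]^K$ be its total loss vector, and let $m^{ij}$ be its charge for the pair $(i,j)$. Write $q_i=n_i/B$ and $\lambda_i=\delta/n_i=\eta/q_i$. Since $B\ge2Kn_0$, we have $n_i\ge n_0\ge\cb N$ and
\begin{equation}\label{eq:q}
p_i/2\le(1-Kn_0/B)p_i\le q_i\le p_i+1/K\le2\bar p_i .
\end{equation}
Each round lies in $J_i$ with probability $q_i$, independently of $j$. Each $J_i$ is a union of at most two intervals. By Lemma~\ref{lem:duel},
\[
\E[\lambda_i\hat D_i]=\eta\big(\langle p,L\rangle-L(i)\big).
\]

Let $\Psi=-\log p_k\ge0$, and let $\Psi'$ be the change of $\Psi$ caused by the exponential update of this block. Then
\[
\Psi'=\log\sum_ip_ie^{\lambda_i\hat D_i}-\lambda_k\hat D_k\le\sum_ip_i\lambda_i\hat D_i+\sum_ip_i\phi(\lambda_i\hat D_i)-\lambda_k\hat D_k .
\]
The first sum on the right has mean zero, and $p_i/\eta\le2/\lambda_i$ by \eqref{eq:q}. Hence
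\[
\frac{\E\Psi'}\eta\le\sum_i\frac2{\lambda_i}\E\phi(\lambda_i\hat D_i)-\langle p,L\rangle+L(k).
\]

Now sum the inequality of Lemma~\ref{lem:duel} over the arcs. On $J_j$ it holds trivially, with $\bar L(J_j)$ read as the loss of $j$. By \eqref{eq:q}, the terms $\bar L(J_i)$ have total expectation
\[
\tfrac12\langle p+q,L\rangle\le\langle p,L\rangle+Kn_0 .
\]
Given $j$, the expected charge of $(i,j)$ on $J_i$ is $q_im^{ij}$. Entering the at most $K+1$ intervals of the block costs at most $c(K+1)$. Altogether,
\begin{equation}\label{eq:block}
\E[\text{cost of the block}]-L(k)\le\E[\Upsilon-\Psi'/\eta]+CK\cb N,
\end{equation}
where
\[
\Upsilon=\frac{C\sqrt{c/B}}{\log N}\sum_{i\ne j}\sqrt{\bar p_i}\,\bar p_j\,m^{ij}
\]
and the caps are those at the start of the block.

Call the blocks between two resets an \emph{epoch}. We bound the sum of $\Upsilon-\Psi'/\eta$ over an epoch for every realization. Within an epoch the caps only increase, and they sum to at most $6\kappa$ at the start of its last block. By Cauchy--Schwarz and the choice of $C_1$,
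\begin{equation}\label{eq:ups}
\sum_{\text{epoch}}\Upsilon\le\frac{C\sqrt{c/B}}{\log N}\,\sqrt{6K\kappa}\cdot6\kappa M\le\kappa B\le\frac\kappa\eta .
\end{equation}

A pass of the while loop for action $i$ increases the sum of the caps by $\bar p_i$. It changes $\Psi$ by
\[
\log(1-p_i/2)+\one(i=k)\log2\le-\bar p_i/2+\one(i=k)\log2 .
\]
A cap is doubled only while it is less than $1$, hence at most $\lceil\log_2K\rceil\le\kappa/\log2$ times per epoch. In particular, the loop terminates. Let $\Sigma$ be the sum of the caps at the end of the epoch, before any reset. Since $\Psi$ starts at $\log K$ and stays nonnegative,
\[
-\sum_{\text{epoch}}\Psi'\le\log K+\kappa-(\Sigma-1)/2\le2\kappa-\Sigma/2 .
\]
With \eqref{eq:ups}, the epoch contributes at most $(3\kappa-\Sigma/2)/\eta$. This is negative if the epoch ends in a reset, and at most $3\kappa/\eta$ for the last epoch. Summing \eqref{eq:block} over the blocks bounds the expected regret by
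\[
3\kappa B/\delta+CK\cb N(1+T/B)\le C\kappa B,
\]
as claimed.

\paragraph{Unknown charges.}
Let $M_r=8^rP^{3/2}/\sqrt{cK}$ for $r\ge0$. Then $(cK)^{1/3}M_r^{2/3}=4^rP$ and $M_0\ge K\cb\ge2\cb$. The watchers run from round $1$ and are never restarted. Stage $r$ ends with the first round at which the charge of some ordered pair, accumulated from round $1$, exceeds $M_r$. The stages depend only on the graphs, and the player recognizes the end of each stage when it occurs. Every pair has charge at most $M_r+2\cb\le2M_r$ in stage $r$.

In stage $r$, the player runs a fresh copy of Algorithm~\ref{alg:main} with $M=2M_r$ and $N=3^rN_0$. Including one switch at its start, the stage has expected regret at most
\[
C\kappa^{4/3}P\Big(3^r+\frac{4^r}{(r+1)^{2/3}}\Big)\le C\kappa^{4/3}P\frac{4^r}{\log^{2/3}(2+4^r)} .
\]
These bounds grow geometrically, so their sum is at most a constant times the bound for the last stage $r^*$.

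Let $\rho'=(cK)^{1/3}\Lambda'^{2/3}/P$. If $r^*\ge1$, Lemma~\ref{lem:watch} gives $M_{r^*-1}<6\Lambda'+3\cb$. Since $(cK)^{1/3}\cb^{2/3}\le P$, we have $4^{r^*}\le C(1+\rho')$ in all cases. The function $y/\log^{2/3}(2+y)$ is increasing for $y\ge0$. So the total expected regret is at most
\[
C\kappa^{4/3}P\Big(1+\frac{\rho'}{\log^{2/3}(2+\rho')}\Big),
\]
which gives both statements of the theorem.\qed

\section{Proof of Corollary \ref{cor:rate}}

The upper bounds follow from Theorem~\ref{thm:upper} and $R^*\le T$. In the second case of $(ii)$, $\rho$ is at least a constant times $T^{2\varepsilon/3}$. So $\log(2+\rho)$ has order $\log T$, and the second term of the bound dominates.

For the lower bounds, apply Theorem~\ref{thm:lower} to a pair $I$ that attains $\Lambda$, for which $\Delta(I)\le2$. If $\Lambda\ge c$, part $(ii)$ of that theorem gives $R^*\ge bc^{1/3}(\Lambda/\log(2+T/c))^{2/3}$. If $\Lambda<c$, then $c^{1/3}\Lambda^{2/3}\le\sqrt{c\Lambda}\le\sqrt{\cb T}$. Combining either case with part $(i)$ of that theorem gives the stated bounds.\qed

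\section{Proof of Theorem \ref{thm:sep}}

In each round only one action is concealed, and a schedule can advance it by at most $2c$. Hence $\Lambda\le cT$ and $c^{1/3}\Lambda^{2/3}\le cT^{2/3}=\sqrt T$. Theorem~\ref{thm:upper} gives the first claim.

For the second claim, take any losses $f_1,\dots,f_T\in[0,1]^2$. Draw $h_t\in\{1,2\}$ independently and uniformly, and set
\[
G_t=G^{[h_t]},\qquad\ell_t(i)=f_t(i)\one(i=h_t).
\]
The feedback at round $t$ is determined by $i_t$, $h_t$ and $f_t(i_t)$. So a MAB player facing $f$ can simulate a given uninformed player by drawing the $h_t$ itself.

Since $i_t$ is independent of $h_t$, the expected regret of the uninformed player, averaged over $h_{1:T}$, is at least
\[
\frac12\bigg(\E\Big[\sum_{t=1}^Tf_t(i_t)+2c\sum_{t=2}^T\one(i_t\ne i_{t-1})\Big]-\min_k\sum_{t=1}^Tf_t(k)\bigg).
\]
The expression in parentheses is the regret of the MAB player with SC $2c$. In the MAB setting $\Lambda=T$, so by Theorem~\ref{thm:lower} some $f$ makes it at least
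\[
bc^{1/3}(T/\log T)^{2/3}=bT^{11/18}/\log^{2/3}T .
\]
For this $f$, some realization of $h_{1:T}$ gives the required graphs and losses.\qed

\end{document}
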